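# Minimax-Optimal Hybrid Value Estimation with a Realizable Finite Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid value estimation uses offline data to correct the value predicted by a learned model. We determine how much can be corrected when the environment belongs to a finite model class $\mathcal M$. Suppose that the horizon is $T$, returns lie in $[0,1]$, and each of $n$ episodes comes from a policy that covers the target policy with occupancy ratio at most a known $C$. We construct an estimator whose mean absolute error is at most a constant times
$$\sqrt{\frac Cn}+\frac{C\,\Gamma\log(2|\mathcal M|)}{n},$$
where $\Gamma=\sqrt T$ for Markov behavior policies and $\Gamma=T$ for arbitrary ones. The behavior policies may be unknown and adaptively chosen, and no class of density ratios is needed. Both rates are minimax optimal once $C$, $T$ and $|\mathcal M|$ exceed absolute constants, provided in the Markov case that $\log_2|\mathcal M|\le e^{T/128}$. For a wide range of sample sizes, we also show that policy-independent models and Bellman-complete value classes cannot remove the class size from the $n^{-1/2}$ term. Finally, we apply the estimator to offline selection among fixed candidate policies.

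## 1 Introduction

Offline reinforcement learning (RL) rests on estimating the value of a policy from a fixed dataset. A common approach fits a dynamics model by maximum likelihood and evaluates the policy inside it. The errors of the model then accumulate along the rollout [2].

Jin, Liu, Jiang and Yu [1] proposed to repair these errors with the data. Their Hybrid Value Estimation (HVE) follows real transitions for some steps, with clipped importance ratios, and then continues in the model. They support it with experiments and with a comparison of two upper bounds, in which the model error is a given constant. This leaves the underlying question open: **when the model is learned from the same data, is a hybrid estimator really better, and by how much?**

We answer this question in the standard setting of model-based RL theory. The environment lies in a finite class of $K$ models, and the occupancy ratio is at most $C$. Existing guarantees for likelihood-based methods have a leading term of order $\sqrt{C\log K/n}$, up to horizon and variance factors [3, 4]. Our results are as follows.

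1. **The class size can be removed from the leading term.** Our estimator, Balanced Hybrid Value Estimation (BHVE), reaches error $\varepsilon$ with $O(C/\varepsilon^2+C\Gamma\log(2K)/\varepsilon)$ episodes. It does not need to know or model the behavior policy.

2. **The horizon factor depends on how the data were collected.** It is $\Gamma=\sqrt T$ for Markov behavior and $\Gamma=T$ in general. We prove matching lower bounds, with no logarithmic gap, under the size conditions in the abstract. A mixture of two Markov policies can cost $\sqrt T$ times more episodes than one Markov policy with identical occupancy measures.

3. **Pure methods cannot attain this rate.** When $C\log_2K\le n\le\sqrt K$ and $K$ is large, a model fitted without reference to the target policy has worst-case error $\Omega(\sqrt{C\log K/n})$. So does an estimator that is given Bellman-complete value classes of size $K$ in place of a model class.

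BHVE maintains one ensemble for both model learning and error correction. Each model is reweighted by its likelihood and by the bias that the estimate would have if that model were true. The ensemble then decides how much weight each real transition receives. The results are statistical: the estimator enumerates the class, and we do not treat misspecified classes.

## 2 Background and Related Work

We consider episodes with steps $t=0,\dots,T-1$, standard Borel state and action spaces, and a fixed initial state $s_0$. Write $z=(s,a)$. A model $M$ specifies the law $P_t^M(\cdot\mid z)$ of the outcome $o=(r,s')$, with density $p_t^M(o\mid z)$ relative to a common kernel. In every model, rewards are nonnegative and their sum from any step and state is at most one.

We are given a class $\mathcal M$ of $K$ models that contains the true model $\star$, and we put $d=\log(2K)$. For a Markov target policy $\pi$, let $V_t^M$ be its value function in $M$, with $V_T^M=0$. Let $J^M=V_0^M(s_0)$. The goal is to estimate $J^\star$.

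Episode $i$ of the dataset is generated in the true model by a policy $\beta_i$, which may depend on the earlier episodes. Let $\mu_t^{\beta_i}$ be the law of $z_t$ in that episode given the earlier ones. Let $\mu_t^\pi$ be the law of $z_t$ under $\pi$ in the true model. The coverage assumption is
$$\mu_t^\pi\le C\mu_t^{\beta_i}\qquad\text{for all }i,t.\tag{1}$$
We distinguish two kinds of data.

- **Markov behavior**, for which $\Gamma=\sqrt T$. Each $\beta_i$ is a Markov policy, possibly randomized and time-dependent.
- **General behavior**, for which $\Gamma=T$. Each $\beta_i$ may use the history of the episode and private randomness. This includes drawing a policy from a mixture, in which case only the mixture has to satisfy Eq. (1).

We write $\operatorname{Var}_t$ for variance under $P_t^\star(\cdot\mid z_t)$ and set $\nu_t=\operatorname{Var}_t(r+V_{t+1}^\star)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

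**Off-policy Evaluation.** Doubly robust estimators and MAGIC combine a model with products of action ratios [5, 6], whose variance can be exponential in $T$. Marginal ratios avoid this and can give efficient estimators with higher-order nuisance error [7, 8, 9]. These results need an accurate estimate of the ratio or a suitable class of ratios. Minimax model learning [10] and fitted ratio evaluation [11] also use such a class. Dimension-free leading terms are known for tabular and linear problems [12, 13].

The closest idea is augmented minimax linear estimation, due to Hirshberg and Wager [14]. It corrects a regression estimate with weights that balance a class of possible errors, and it needs no propensity model. It concerns linear functionals and i.i.d. observations. A policy value is nonlinear in the model, and the dependence inside an episode is what determines $\Gamma$. Choosing correction weights predictably, so that adaptive data can be handled, appears in [15] for linear models.

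**Model-based RL.** Uehara and Sun [3] and Wang et al. [4] analyze maximum likelihood over general model classes. The offline bound in [4] has no explicit horizon factor. Its coverage coefficient is defined through the realized sample, so it does not conflict with our lower bounds under Eq. (1). We borrow the mean–variance inequality used there. Tilting a tempered posterior by model values is a device from optimistic posterior sampling [16], and two-sided exponential potentials are standard in online calibration [17].

**Offline RL.** Jia, Rakhlin and Xie [18] use the Markov property of the behavior policy to transfer trajectory-level errors under state-action coverage. Our Lem. A.3 is in the same spirit. Policy selection with a limited number of online evaluations is studied empirically in [1, 19].

## 3 The Optimal Error of Hybrid Value Estimation

We begin with the guarantee for BHVE, which is defined in Sec. 4. All proofs are in Appx. A.

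Let $\omega_{i,t}=\mathrm d\mu_t^\pi/\mathrm d\mu_t^{\beta_i}$. Let $\mathcal V$ be a number such that
$$\sum_t\mathbb E_{\beta_i}[\omega_{i,t}^2\nu_t]\le\mathcal V\qquad\text{for all }i.$$
For a fixed behavior policy, the left side is the efficiency bound of [7]. The choice $\mathcal V=C$ is always valid, because $\sum_t\mathbb E_\pi\nu_t$ is at most the variance of the return.

**Theorem 3.1.** *Suppose that $\star\in\mathcal M$ and Eq. (1) holds. Given $\mathcal M,\pi,C,\Gamma$ and $\mathcal V$, BHVE outputs an estimate $\widetilde J$ with*
$$\mathbb E|\widetilde J-J^\star|\lesssim\sqrt{\frac{\mathcal V}{n}}+\frac{C\Gamma\log(2K)}{n}.$$

With $\mathcal V=C$, neither term can be improved.

**Theorem 3.2.** *Let $C\ge8$, $T\ge6$, $K\ge128$ and $n\ge1$. For Markov behavior, assume also that $\log_2K\le e^{T/128}$. For each kind of data there are a class of at most $K$ models, a target policy and a fixed behavior policy, satisfying Eq. (1) in every model, such that every estimator has*
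$$\max_{\star\in\mathcal M}\mathbb E|\widetilde J-J^\star|\gtrsim\min\Big\{1,\ \sqrt{\frac Cn}+\frac{C\Gamma\log K}{n}\Big\}.$$
*This holds even if the behavior policy is known. For general behavior, a mixture of two Markov policies suffices.*

**Remark 1.** The horizon-dependent terms for the two kinds of data come from the same model class and the same occupancy measures. Occupancy measures therefore do not determine the worth of a dataset. Replacing a mixture by the Markov policy with the same occupancies, as ideal behavior cloning does, can change the sample complexity by a factor $\sqrt T$.

**Remark 2.** If the true environment is deterministic, we may take $\mathcal V=0$. The error is then $O(C\Gamma d/n)$, even if the other models are stochastic.

We next compare with pure methods. Classes $\mathcal F_t$ of Q functions are *Bellman complete* if $\mathcal F_T=\{0\}$ and the Bellman operator of $\pi$ maps $\mathcal F_{t+1}$ into $\mathcal F_t$. This is the usual assumption for fitted Q evaluation [20].

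**Theorem 3.3.** *Let the integer $\ell$ exceed an absolute constant, and let $C\ge4$, $T\ge3$ and $C\ell\le n\le2^{\ell/2}$.*

*(a) There are a class of at most $2^\ell$ models, a known Markov behavior policy and a family of target policies satisfying Eq. (1), with the following property. Any rule that fits a model $\widehat M$ without being told the target policy has $\mathbb E|J^{\widehat M}-J^\star|\gtrsim\sqrt{C\ell/n}$ for some true model and target policy. The fitted model need not belong to the class.*

*(b) There are a target policy, a known mixture of Markov behavior policies, classes $\mathcal F_t$ of size at most $2^\ell$, and a family of environments in which Eq. (1) and Bellman completeness hold, such that every estimator has $\mathbb E|\widetilde J-J^\star|\gtrsim\sqrt{C\ell/n}$ in one of these environments.*

For $n\ge C\Gamma^2\ell^2$ in this range, the bound of Thm. 3.1 for $2^\ell$ models is smaller than both lower bounds by a factor of order $\sqrt\ell$.

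## 4 Construction of BHVE

BHVE reads the episodes in the order in which they were collected. For a sufficiently small absolute constant $c\le1/4$, its parameters are
$$\eta=\frac{c}{C\Gamma},\qquad\lambda=\min\{\eta,(n\mathcal V)^{-1/2}\}.$$

### 4.1 Model Learning with a Signed Ensemble

We maintain a distribution $q$ on pairs $(M,\sigma)\in\mathcal M\times\{\pm1\}$, initially uniform. The two signs track the two directions of bias. To *tilt* $q$ by a nonnegative function is to multiply by that function and normalize.

Let $q_-$ be the distribution at the start of an episode, and let $\langle\cdot\rangle_-$ denote its average. The model-based estimates for this episode are
$$\widehat V_t=\langle V_t^M\rangle_-,\qquad\widehat J=\langle J^M\rangle_-.$$
Tilt $q_-$ by $\exp\{\eta\sigma(J^M-\widehat J)\}$ to obtain $q_0$.

### 4.2 Automatic Weight Adjustment

At step $t$, let $\langle\cdot\rangle_t$ denote the average under $q_t$. Put $y_t=r_t+\widehat V_{t+1}(s_{t+1})$. Let $m_t^M$ and $v_t^M$ be the mean and variance of $y_t$ under $P_t^M(\cdot\mid z_t)$. Define
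$$\bar m_t=\langle m_t^M\rangle_t,\qquad\bar v_t=\langle v_t^M\rangle_t,\qquad A_t=\langle\sigma(m_t^M-\bar m_t)\rangle_t.$$
Before using the outcome, choose the smallest maximizer
$$w_t\in\arg\max_{0\le w\le C}\{wA_t-\lambda w^2\bar v_t\}.\tag{2}$$
Tilt $q_t$ by $\exp\{-\eta\sigma w_t(m_t^M-\bar m_t)\}$ to obtain $q_t'$. Then tilt $q_t'$ by $p_t^M(o_t\mid z_t)^{1/2}$ to obtain $q_{t+1}$. The next episode starts from $q_T$.

### 4.3 The Hybrid Estimate

With episode indices restored, the output is
$$\widetilde J=\frac1n\sum_{i=1}^n\Big[\widehat J_i+\sum_t w_{i,t}(y_{i,t}-\bar m_{i,t})\Big].$$
A zero weight leaves the step to the model, and a positive weight corrects the model with the real transition. Eq. (2) thus takes over the roles of the step length and the importance ratio in HVE. Its first term measures the bias that the transition can remove, and its second term charges for the added variance.

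For each model, define the observable quantities
$$B^M=\sum_i\Big[J^M-\widehat J_i-\sum_tw_{i,t}(m_{i,t}^M-\bar m_{i,t})\Big],$$
$$Q^M=\sum_{i,t}w_{i,t}^2v_{i,t}^M,\qquad\Lambda^M=\prod_{i,t}p_t^M(o_{i,t}\mid z_{i,t}).$$
They are the accumulated bias, variance and likelihood if $M$ is true. In particular,
$$n(J^\star-\widetilde J)=B^\star-Z,\qquad Z=\sum_{i,t}w_{i,t}(y_{i,t}-m_{i,t}^\star),\tag{3}$$
where $Z$ is a sum of martingale differences and $\mathbb EZ^2=\mathbb EQ^\star$.

## 5 Applications

**Off-policy Evaluation.** Under the conditions of Thm. 3.2, and for $\varepsilon$ below an absolute constant, the minimax number of episodes needed for mean absolute error $\varepsilon$ is
$$\Theta\Big(\frac C{\varepsilon^2}+\frac{C\sqrt T\log K}{\varepsilon}\Big)\ \text{ for Markov behavior},\qquad
\Theta\Big(\frac C{\varepsilon^2}+\frac{CT\log K}{\varepsilon}\Big)\ \text{ for general behavior}.$$

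**Offline Policy Selection.** Let $\pi_1,\dots,\pi_N$ be Markov policies fixed independently of the dataset, such as snapshots trained on a separate split. We may keep $k\le N$ of them for online evaluation.

Put $\iota=\log(1+N/k)$ and $\widehat\Lambda=\max_M\Lambda^M$. Run BHVE for each candidate with $\lambda=\min\{\eta,\sqrt{\iota/(nC)}\}$, and compute
$$U_j=\max_{M\in\mathcal M}\Big\{|B_j^M|+\lambda Q_j^M+\eta^{-1}\log(\Lambda^M/\widehat\Lambda)\Big\}.$$
Let $I$ consist of the $k$ candidates with the largest scores $\widetilde J_j-U_j/n$.

**Theorem 5.1.** *Suppose that $\star\in\mathcal M$. Every candidate $\pi_{j_0}$ that satisfies Eq. (1) obeys*
$$\mathbb E\Big[J^\star(\pi_{j_0})-\max_{j\in I}J^\star(\pi_j)\Big]_+\lesssim\sqrt{\frac{C\iota}{n}}+\frac{C\Gamma(d+\iota)}{n}.$$
*The other candidates need not be covered.*

The leading term depends on the number of candidates per online evaluation. It does not depend on the model class or the horizon.

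## 6 Conclusion

With a realizable finite model class and bounded occupancy ratios, offline data can move the cost of learning the model from the $n^{-1/2}$ term to the $n^{-1}$ term. In the ranges of Thms. 3.2 and 3.3, this is the best possible improvement, and neither policy-independent models nor Bellman-complete value classes provide it. The remaining cost grows as $\sqrt T$ for Markov behavior and as $T$ for mixtures. Efficient implementations, misspecified classes, and replay buffers that cover the target only on average remain open.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Thm. 3.1

The proof uses four lemmas. Hidden constants do not depend on $c$. We often use $C\ge1$ and $\sqrt T\le\Gamma\le T$, which give $\eta^2C^2T\le c^2$. The symbol $\mathbb E_\pi$ always refers to the true model.

Define the squared Hellinger distance
$$h_t^M(z)=1-\int\sqrt{p_t^M(o\mid z)\,p_t^\star(o\mid z)}\in[0,1].$$
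If two laws $P,P'$ have squared Hellinger distance $h$, and $f$ takes values in an interval of length two, then
$$|P'f-Pf|\lesssim\sqrt{h\operatorname{Var}_Pf}+h\lesssim\sqrt h,\qquad
\operatorname{Var}_{P'}f\le2\operatorname{Var}_Pf+16h.\tag{4}$$
To see this, center $f$ at $Pf$. The first bound follows from $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and Cauchy–Schwarz. The second follows from $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$.

Put $f_t^M=V_t^M-V_t^\star$ and $e_t^M=(P_t^M-P_t^\star)(r+V_{t+1}^M)$. Subtracting the Bellman equations gives
$$f_t^M(s_t)=\mathbb E_\pi[e_t^M(z_t)+f_{t+1}^M(s_{t+1})\mid s_t].\tag{5}$$
We omit the arguments $s_t$ and $z_t$ when they are clear.

**Lemma A.1.** *For every model $M$,*
$$(J^M-J^\star)^2+\sum_t\mathbb E_\pi\operatorname{Var}_t(f_{t+1}^M)\lesssim\sum_t\mathbb E_\pi h_t^M.$$

*Proof.* Drop the superscript. Let $X$ be the left side and $\mathfrak h$ the sum on the right. Put $G=\sum_t\mathbb E_\pi|f_te_t|$ and $Y=\sum_t\mathbb E_\pi[f_t^2\nu_t]$.

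By Eq. (5) and the law of total variance,
$$\mathbb E_\pi[f_{t+1}^2\mid s_t]\ge f_t^2+\mathbb E_\pi\big[\operatorname{Var}_t(f_{t+1})-2|f_te_t|\;\big|\;s_t\big].$$
Summing over $t$ and using $f_T=0$ gives $X\le2G$.

To bound $Y$, we use the Bellman-function argument for Carleson embedding [21]. Let $u_t=\mathbb E_\pi[\sum_{j\ge t}\nu_j\mid s_t]$. This is at most the conditional variance of the remaining return, so $0\le u_t\le1$. The function $(f,u)\mapsto f^2/(1+u)$ is jointly convex. Its tangent inequality at $(f_t,u_t)$ gives
$$\mathbb E_\pi\Big[\frac{f_{t+1}^2}{1+u_{t+1}}\;\Big|\;s_t\Big]\ge\frac{f_t^2}{1+u_t}+\mathbb E_\pi\Big[\frac14f_t^2\nu_t-2|f_te_t|\;\Big|\;s_t\Big].$$
Summing gives $Y\le8G$.

Finally, Eq. (4) gives $|e_t|\lesssim\sqrt{h_t\nu_t}+\sqrt{h_t\operatorname{Var}_t(f_{t+1})}+h_t$. Since $|f_t|\le1$,
$$G\lesssim\sqrt{\mathfrak hY}+\sqrt{\mathfrak hX}+\mathfrak h\lesssim\sqrt{\mathfrak hG}+\mathfrak h.$$
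Hence $X\le 2G\lesssim\mathfrak h$. ∎

For the next three lemmas, fix one episode and condition on all earlier ones. Its behavior policy $\beta$, the distribution $q_-$ and the functions $\widehat V_t$ are then fixed. Define
$$\bar h_t=\langle h_t^M\rangle_t,\qquad D=\sum_t\mathbb E\bar h_t,$$
$$S_t^M=\prod_{j<t}(1-h_j^M),\qquad\kappa^M=\mathbb E[1-S_T^M],\qquad\kappa=\langle\kappa^M\rangle_-.$$
Since $h_t^M\le1-S_T^M$, coverage gives $\sum_t\mathbb E_\pi h_t^M\le CT\kappa^M$. Put $\hat f_t=\widehat V_t-V_t^\star=\langle f_t^M\rangle_-$. Lem. A.1 and convexity of the variance imply
$$\big\langle(J^M-J^\star)^2\big\rangle_-+\sum_t\mathbb E_\pi\Big[\big\langle\operatorname{Var}_t(f_{t+1}^M)\big\rangle_-+\operatorname{Var}_t(\hat f_{t+1})\Big]\lesssim CT\kappa.\tag{6}$$

Write the exponents of the tilts as $\xi_-=\eta\sigma(J^M-\widehat J)$ and $\xi_t=-\eta\sigma w_t(m_t^M-\bar m_t)$. They lie in $[-1,1]$. By Eqs. (4) and (6),
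$$\langle\xi_-^2\rangle_-\lesssim c^2\kappa,\qquad
\langle\xi_t^2\rangle_t\le\eta^2C^2\big\langle(m_t^M-m_t^\star)^2\big\rangle_t\lesssim\frac{c^2}{T}\bar h_t.\tag{7}$$
Also $e^{-2}q_t\le q_t'\le e^2q_t$.

The next lemma shows that the ensemble moves little during an episode unless the episode exposes errors in its models. Let $\Delta_t=\sum_{M,\sigma}(q_t-q_-)^2/(q_t+q_-)$. Pairs with $q_-=0$ keep weight zero and are omitted.

**Lemma A.2.** *If $c$ is small enough, then $\kappa\lesssim D$ and $\mathbb E\Delta_t\lesssim D$ for all $t\le T$.*

*Proof.* Let $F(R)=(R-1)^2/(R+1)$. For a distribution $q$ and numbers $S^M\in[0,1]$, set $R=q/q_-$ and
$$\Psi(q,S)=\langle F(R)\rangle_-+\langle1-S^M\rangle_q.$$
Put $\Psi_t=\Psi(q_t,S_t)$, so that $\Psi_t\ge\Delta_t$.

We have $-3\le F'\le1$. We also have $RF'(R)^2\le2F(R)$, because $2(1+R)^3-R(R+3)^2=(R-1)^2(R+2)$. For $x\ge0$,
$$F(Rx)-F(R)-F'(R)R(x-1)=\frac{4R^2(x-1)^2}{(1+R)^2(1+Rx)}\le4R(\sqrt x-1)^2,$$
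where we used $R(\sqrt x+1)^2\le(1+R)(1+Rx)$. Let $\zeta=F'(R)+1-S^M$. Then $|\zeta|\le3$ and $\langle\zeta^2\rangle_q\le4\Psi(q,S)$. Every multiplier $x\ge0$ with $\langle x\rangle_q=1$ satisfies
$$\Psi(qx,S)\le\Psi(q,S)+\langle\zeta(x-1)\rangle_q+4\big\langle(\sqrt x-1)^2\big\rangle_q.\tag{8}$$

We pass from $\Psi_t$ to $\Psi_{t+1}$ in three stages.

*Updating $S$.* Replacing $S_t$ by $S_{t+1}$ adds $\langle S_t^Mh_t^M\rangle_t\le\bar h_t$.

*The exponential tilt.* If $x=e^\xi/\langle e^\xi\rangle_q$ with $|\xi|\le1$, then $\langle(x-1)^2\rangle_q\lesssim\langle\xi^2\rangle_q$. By Eq. (8), Cauchy–Schwarz and the AM–GM inequality,
$$\Psi(qx,S)\le(1+1/T)\Psi(q,S)+O\big(T\langle\xi^2\rangle_q\big).$$
For $\xi=\xi_t$, the last term is $O(\bar h_t)$ by Eq. (7).

*The likelihood tilt.* Here averages are under $q_t'$ and expectations are over $o_t$. Put $\rho=(p_t^M/p_t^\star)^{1/2}$, $\bar\rho=\langle\rho\rangle$ and $x=\rho/\bar\rho$. The true model has positive weight, so $\bar\rho>0$. We have $\mathbb E\rho=1-h_t^M$ and $\mathbb E(\rho-1)^2\le2h_t^M$. Moreover,
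$$x-1=(\rho-\bar\rho)+(x-1)(1-\bar\rho),\qquad
\langle|x-1|\rangle\le|1-\bar\rho|+\langle|\rho-1|\rangle\le2\langle|\rho-1|\rangle.$$
Since $\zeta$ is determined before $o_t$,
$$\mathbb E\langle\zeta(x-1)\rangle\le3\big\langle|\mathbb E(\rho-\bar\rho)|\big\rangle+6\,\mathbb E\big\langle(\rho-1)^2\big\rangle\lesssim\bar h_t.$$
In $L^2(q_t')$ we have $\|\sqrt x-\sqrt\rho\|=|1-\sqrt{\bar\rho}|\le\|\sqrt\rho-1\|$. Hence $\langle(\sqrt x-1)^2\rangle\le4\langle(\rho-1)^2\rangle$. By Eq. (8), this stage adds $O(\bar h_t)$ in expectation.

Altogether, $\mathbb E\Psi_{t+1}\le(1+1/T)\mathbb E\Psi_t+O(\mathbb E\bar h_t)$. At the initial tilt $\Psi=0$ and $\zeta=0$, so Eqs. (7) and (8) give $\Psi_0\lesssim c^2\kappa$. Therefore
$$\max_{t\le T}\mathbb E\Psi_t\lesssim c^2\kappa+D.$$
Since $F(R)\ge1/6$ for $R\le1/2$, we have $q_-(1-S^M)\le2q(1-S^M)+6q_-F(R)$. Thus $\kappa\le6\mathbb E\Psi_T\lesssim c^2\kappa+D$. Both claims follow for small $c$. ∎

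The next lemma is the only place where the two kinds of data are treated differently.

**Lemma A.3.** *For every $M$ there are functions $\psi_t^M(s)\in[0,1]$ such that*

*(i) $\sum_t\mathbb E[\psi_t^Mh_t^M]\lesssim(\Gamma^2/T)\kappa^M$;*

*(ii) $\sum_t\mathbb E\big(1-\sqrt{\psi_t^M}\big)^2\le T\kappa^M$;*

*(iii) $\big|J^M-J^\star-\sum_t\mathbb E_\pi[\psi_t^Me_t^M]\big|\lesssim C\Gamma\kappa^M$.*

*Proof.* For general behavior take $\psi_t^M=1$. Then (i) follows from $\mathbb Eh_t^M\le\kappa^M$, (ii) is trivial, and the left side of (iii) vanishes by Eq. (5).

For Markov behavior, drop the superscript $M$ except on $\kappa^M$. Define
$$\phi_t(s)=1-\mathbb E_\beta\Big[\prod_{j\ge t}(1-h_j)\;\Big|\;s_t=s\Big],\qquad\psi_t=(1-\phi_t^2)^2.$$
Then $\phi_0(s_0)=\kappa^M$ and $\phi_T=0$. The Markov property gives
$$\phi_t=\mathbb E[\phi_{t+1}+h_t(1-\phi_{t+1})\mid s_t].$$
Consequently,
$$\mathbb E\phi_t\le\kappa^M,\qquad\sum_t\mathbb E[h_t(1-\phi_{t+1})]=\kappa^M,\qquad\sum_t\mathbb E(\phi_{t+1}-\phi_t)^2\le2\kappa^M.\tag{9}$$
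For the last bound, sum the identity $(\phi_{t+1}-\phi_t)^2=\phi_{t+1}^2-\phi_t^2+2\phi_t(\phi_t-\phi_{t+1})$. Then use $\phi_t\le1$ and $\mathbb E[\phi_t-\phi_{t+1}\mid s_t]\ge0$.

We have $\psi_t\le4(1-\phi_t)^2\le8(1-\phi_{t+1})+8(\phi_{t+1}-\phi_t)^2$, so Eq. (9) proves (i). Part (ii) follows from $(1-\sqrt{\psi_t})^2=\phi_t^4\le\phi_t$.

For (iii), multiply Eq. (5) by $\psi_t$ and telescope:
$$\psi_0(s_0)(J^M-J^\star)=\sum_t\mathbb E_\pi[\psi_te_t]+\sum_t\mathbb E_\pi[(\psi_t-\psi_{t+1})f_{t+1}].$$
Here $1-\psi_0(s_0)\le2\kappa^M$. By Eq. (1), the law of $(z_t,s_{t+1})$ under $\pi$ is at most $C$ times its law under $\beta$. So the last sum is bounded in absolute value by
$$2C\sum_t\mathbb E\big[(\phi_t+\phi_{t+1})|\phi_{t+1}-\phi_t|\big]\le2C\sqrt{4T\kappa^M}\sqrt{2\kappa^M}\lesssim C\sqrt T\kappa^M.\qquad∎$$

We now show that the unknown ratio $\omega_t$ would be a good choice in Eq. (2). Put $A_-=\langle\sigma(J^M-\widehat J)\rangle_-$.

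**Lemma A.4.** *If $c$ is small enough, then*
$$\Big|\sum_t\mathbb E[\omega_tA_t]-A_-\Big|\lesssim C\Gamma D,\qquad\sum_t\mathbb E[\omega_t^2\bar v_t]\lesssim\mathcal V+C^2TD.$$

*Proof.* Let $g_t^M=m_t^M-m_t^\star$. This is a function of $z_t$, and $|g_t^M|\lesssim\sqrt{h_t^M}$. With $\bar\sigma_t=\langle\sigma\rangle_t$ and $\bar\sigma_-=\langle\sigma\rangle_-$, we have
$$A_t=\big\langle(\sigma-\bar\sigma_t)g_t^M\big\rangle_t,\qquad A_-=\big\langle(\sigma-\bar\sigma_-)(J^M-J^\star)\big\rangle_-.$$
We compare $A_t$, which depends on the history, with the following function of $z_t$ alone:
$$\widetilde A_t=\big\langle(\sigma-\bar\sigma_-)\psi_t^Mg_t^M\big\rangle_-.$$
The difference is
$$A_t-\widetilde A_t=\sum_{M,\sigma}(q_t-q_-\psi_t^M)(\sigma-\bar\sigma_-)g_t^M+(\bar\sigma_--\bar\sigma_t)\langle g_t^M\rangle_t.$$
We have $|\bar\sigma_t-\bar\sigma_-|\le\sqrt{2\Delta_t}$ and $\sum(\sqrt{q_t}-\sqrt{q_-})^2\le\Delta_t$. Factor $q_t-q_-\psi_t^M$ as a difference of squares and apply Cauchy–Schwarz. This gives
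$$|A_t-\widetilde A_t|\lesssim\Big(\Delta_t+\big\langle(1-\sqrt{\psi_t^M})^2\big\rangle_-\Big)^{1/2}\Big(\bar h_t+\langle\psi_t^Mh_t^M\rangle_-\Big)^{1/2}.$$
Another application of Cauchy–Schwarz, with Lems. A.2 and A.3, yields
$$\sum_t\mathbb E\big[\omega_t|A_t-\widetilde A_t|\big]\lesssim C\sqrt{TD}\sqrt{D+\Gamma^2D/T}\lesssim C\Gamma D.$$

Since $\widetilde A_t$ depends only on $z_t$, we have $\mathbb E[\omega_t\widetilde A_t]=\mathbb E_\pi\widetilde A_t$. Next,
$$g_t^M-e_t^M=(P_t^M-P_t^\star)(\hat f_{t+1}-f_{t+1}^M).$$
By Eqs. (1), (4), (6) and Lem. A.3(i),
$$\Big\langle\sum_t\mathbb E_\pi\big[\psi_t^M|g_t^M-e_t^M|\big]\Big\rangle_-\lesssim\sqrt{\frac{C\Gamma^2\kappa}{T}}\sqrt{CT\kappa}+\frac{C\Gamma^2\kappa}{T}\lesssim C\Gamma\kappa.$$
Lem. A.3(iii) now gives $|\sum_t\mathbb E_\pi\widetilde A_t-A_-|\lesssim C\Gamma\kappa\lesssim C\Gamma D$. This proves the first claim.

For the second claim, Eq. (4) gives $\bar v_t\lesssim\nu_t+\operatorname{Var}_t(\hat f_{t+1})+\bar h_t$. Multiply by $\omega_t^2$, sum and take expectations. By Eq. (6), the three terms contribute at most $\mathcal V$, $O(C^2T\kappa)$ and $C^2D$. Lem. A.2 completes the proof. ∎

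*Proof of Thm. 3.1.* We allow any $\lambda\in(0,\eta]$ until the last step. Define
$$W=\frac1{2K}\sum_{M,\sigma}e^{\eta\sigma B^M}(\Lambda^M/\Lambda^\star)^{1/2}.$$
Keeping a single term shows that, for every $M$,
$$\eta|B^M|+\tfrac12\log(\Lambda^M/\Lambda^\star)\le\log W+d.\tag{10}$$

Write each likelihood tilt as a tilt by $\rho=(p_t^M/p_t^\star)^{1/2}$, which does not change $q$. Then $W$ is the product of the normalizing constants of all the tilts. Each partial product is at least $1/(2K)$ and has finite mean, so its logarithm is integrable.

Consider one episode. For an exponential tilt, $\log\langle e^\xi\rangle\le\langle\xi\rangle+\langle\xi^2\rangle$. For a likelihood tilt, taking expectations over $o_t$ gives $\mathbb E\log\bar\rho\le\mathbb E\bar\rho-1\le-e^{-2}\bar h_t$. By Eq. (7) and Lem. A.2, the conditional mean increment of $\log W$ over the episode is at most
$$\eta A_--\eta\sum_t\mathbb E[w_tA_t]-e^{-2}D+O(c^2D).$$
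The ratio $\omega_t$ is feasible in Eq. (2), so
$$w_tA_t\ge\lambda w_t^2\bar v_t+\omega_tA_t-\lambda\omega_t^2\bar v_t.$$
Apply Lem. A.4, and recall that $\eta C\Gamma=c$ and $\eta\lambda C^2T\le c^2$. The mean increment is then at most
$$-\eta\lambda\sum_t\mathbb E[w_t^2\bar v_t]-\big(e^{-2}-O(c)\big)D+O(\eta\lambda\mathcal V).$$
Fix $c$ so small that the coefficient $e^{-2}-O(c)$ is at least $1/10$. Summing over episodes gives
$$\mathbb E[\log W+d]+\eta\lambda\,\mathbb E\sum_{i,t}w_{i,t}^2\bar v_{i,t}+\frac1{10}\mathbb E\sum_{i,t}\bar h_{i,t}\le d+O(n\eta\lambda\mathcal V).\tag{11}$$
All three terms on the left are nonnegative.

Eqs. (10) and (11) give $\mathbb E|B^\star|\lesssim d/\eta+n\lambda\mathcal V$. Eq. (4) gives $v_t^\star\le2\bar v_t+16\bar h_t$. Since $w_t^2\le C^2\le1/(\eta\lambda)$, Eq. (11) also implies
$$\mathbb EZ^2=\mathbb EQ^\star\lesssim\frac d{\eta\lambda}+n\mathcal V.\tag{12}$$
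Substitute these bounds in Eq. (3) and use $\sqrt{d/(\eta\lambda)}\le d/\eta+1/\lambda$. We obtain
$$\mathbb E|\widetilde J-J^\star|\lesssim\sqrt{\frac{\mathcal V}n}+\lambda\mathcal V+\frac1{\lambda n}+\frac d{\eta n}.\tag{13}$$
The choice $\lambda=\min\{\eta,(n\mathcal V)^{-1/2}\}$ proves the theorem. ∎

### A.2 Proof of Thm. 3.2

We use Le Cam's bound. Suppose that $J^\star$ is constant under each of two priors, and that the two values differ by $\alpha$. If the induced laws of the data are within total variation $1/2$, then every estimator has worst-case mean absolute error at least $\alpha/4$.

It suffices to prove the two terms of the theorem separately and then take the harder instance.

*The first term.* Let $\pi$ take an initial action with Bernoulli reward of mean $1/2\pm\varepsilon$. Let the behavior policy take this action with probability $1/C$, and let all other rewards be zero. For $\varepsilon\le1/4$, the KL divergence between the two data laws is $O(n\varepsilon^2/C)$. Take $\varepsilon$ to be a small constant times $\min\{1,\sqrt{C/n}\}$ and apply Pinsker's inequality.

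*Models for the second term.* Let $\ell=\lfloor\log_2K\rfloor-1\ge6$. Let $L$ be the largest even integer at most $T-2$, so $L\ge\max\{4,T/2\}$. For $u,x\in\mathbb F_2^\ell$, write $\chi_u(x)=(-1)^{u\cdot x}$. The models are indexed by $(u,\theta)\in\mathbb F_2^\ell\times\{\pm1\}$.

At step $0$, the agent either quits to an absorbing state with no reward, or enters with a chosen bit $b\in\{\pm1\}$. Entering leads to the state $(j,x,b)$, with $(j,x)$ uniform on $\mathbb Z_L\times\mathbb F_2^\ell$. In each of the next $L$ steps, the agent moves $j$ by $+1$ or $-1$ around the cycle, and $x$ stays fixed. Two edges are special.

- Crossing $\{0,1\}$ in either direction multiplies $b$ by $\chi_u(x)$.
- Crossing $\{L/2,L/2+1\}$ in either direction multiplies $b$ by $\theta\chi_u(x)$.

At step $L+1$ the agent receives reward $\mathbf 1\{b=1\}$ and is absorbed.

*Policies.* Let $p\le4/C$ and $\alpha=Cp/4$. The target policy enters with probability $\alpha$, chooses $b=1$ and always moves by $+1$. It crosses each special edge once, so $J^\star=\alpha\mathbf 1\{\theta=1\}$.

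The behavior policy enters with probability $p$ and chooses $b$ uniformly. The Markov behavior then performs a simple random walk. The general behavior is an equal mixture of two Markov policies. One moves by $+1$ at even $j$ and by $-1$ at odd $j$, and the other does the opposite.

Under either behavior, conditionally on entering, the state and the move are uniform and independent at every step on the cycle. The occupancy ratio there is at most $4\alpha/p=C$. The ratios at entry and at the reward step are at most $2\alpha/p$. For quitting and for the absorbing state they are at most $2$, because $p\le1/2$. Thus Eq. (1) holds.

*How often the special edges are seen.* Call an episode *informative* if it crosses a special edge.

Under the mixture, an entering episode moves back and forth on a single uniformly distributed edge. It is informative with probability $\tau=2/L$, and it never crosses both special edges.

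Under the random walk, Doob's inequality bounds the expected maximal displacement by $2\sqrt L$. The walk therefore crosses at most $4\sqrt L$ distinct edges in expectation. Its start is uniform, so an entering episode is informative with probability at most $\tau=8/\sqrt L$. Crossing both special edges requires a displacement of at least $L/4$. By Hoeffding's maximal inequality, this has probability at most $2e^{-L/32}$.

*Indistinguishability.* Set $p=\min\{4/C,\ell/(16n\tau)\}$. Consider three bad events.

- More than $\ell/2$ episodes are informative. By Markov's inequality, this has probability at most $1/8$.
- At most $\ell/2$ episodes are informative, but their vectors $x$ are linearly dependent. The vectors are uniform and independent of the walks, so this has probability at most $2^{-\ell/2}\le1/8$.
- Some episode crosses both special edges. This concerns only the random walk, for which $\ell\le e^{L/64}$ by assumption. Its probability is at most $\ell\sqrt L\,e^{-L/32}/64\le1/8$.

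The entry decisions, starting states and moves have the same law in all models, and they determine these events. Condition on them, outside the bad events. The rest of the data is then a fixed function of one bit per informative episode, either $\chi_u(x)$ or $\theta\chi_u(x)$.

Give $u$ the uniform prior. By linear independence, these bits are independent and uniform for either value of $\theta$. The two laws of the data are thus within total variation $3/8$. Le Cam's bound gives error at least
$$\frac\alpha4=\frac14\min\Big\{1,\frac{C\ell}{64n\tau}\Big\}\gtrsim\min\Big\{1,\frac{C\Gamma\log K}{n}\Big\}.\qquad∎$$

### A.3 Proof of Thm. 3.3

Set $\varepsilon=\frac1{20}\sqrt{C\ell/n}\le\frac1{20}$. The index $u$ ranges over the nonzero vectors of $\mathbb F_2^\ell$. A quit action leads to an absorbing state with no reward. We pad both constructions to horizon $T$ with this state.

*Part (a).* At step $0$, the agent quits or picks $x\in\mathbb F_2^\ell$. In model $u$, action $x$ gives a Bernoulli reward of mean $1/2+\varepsilon\chi_u(x)$. The behavior policy picks a uniform $x$ with probability $2/C$ and otherwise quits. The target policies $\pi_u^\pm$ are uniform on $\{x:\chi_u(x)=\pm1\}$. They satisfy Eq. (1), and their values in model $u$ differ by $2\varepsilon$.

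All target policies act alike after step $0$. A fitted model therefore assigns to each initial action $x$ a value $g(x)\in[0,1]$ that does not depend on the target. It predicts the difference $2\hat g(u)$, where $\hat g(u)=\mathbb E_x[g(x)\chi_u(x)]$. By Parseval's identity, at most $4/\varepsilon^2$ of the events $E_u=\{\hat g(u)\ge\varepsilon/2\}$ occur.

Let $\mathbb P_u$ be the law of the data in model $u$, and let $\mathbb P_0$ be the law with fair rewards. Then
$$\mathbb E_0(\mathrm d\mathbb P_u/\mathrm d\mathbb P_0)^2=(1+8\varepsilon^2/C)^n\le e^{\ell/50}.$$
By Cauchy–Schwarz,
$$\frac1{2^\ell-1}\sum_u\mathbb P_u(E_u)\le\Big(\frac{4e^{\ell/50}}{\varepsilon^2(2^\ell-1)}\Big)^{1/2}.$$
Since $\varepsilon^{-2}\le100\cdot2^{\ell/2}$, this is at most $1/2$ for large $\ell$. Choose $u$ with $\mathbb P_u(E_u)\le1/2$. Outside $E_u$, the absolute errors for $\pi_u^+$ and $\pi_u^-$ sum to at least $\varepsilon$. One of these policies has expected error at least $\varepsilon/4$.

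*Part (b).* An environment is indexed by $u$, a sign $\theta$ and a set $G\subset\{1,\dots,3m\}$ of size $m$. Besides quitting, the actions are as follows.

- At step $0$, *target* leads to a uniform state in $G$, and *survey* leads to a uniform state in $\{1,\dots,3m\}$.
- At step $1$, *go* from a state in $G$ leads to $(\text{open},x)$, where $x$ has density $1+\theta\chi_u$ relative to the uniform law. From a state outside $G$, it leads with probability $1/2$ to $(\text{open},x)$ with density $1-\theta\chi_u$. Otherwise it leads to $(\text{closed},x)$ with density $1+6\varepsilon\theta\chi_u$.
- At step $2$, *collect* gives a Bernoulli reward. Its mean is $1/2+\varepsilon\chi_u(x)$ at open states and $(1+\chi_u(x))/2$ at closed states.

The policy $\pi$ plays target, go and collect. The value of go is $1/2+\theta\varepsilon$ both inside and outside $G$, so $J^\star=1/2+\theta\varepsilon$.

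Let $\mathcal F_2$ consist of the $2^\ell-1$ possible mean reward functions. By orthogonality of characters, the backup of the function with index $u'\ne u$ equals $1/2$ on go. Let $\mathcal F_1$ and $\mathcal F_0$ each consist of three functions. They vanish on quitting and on the absorbing state, and elsewhere equal a constant in $\{1/2,1/2\pm\varepsilon\}$. Set $\mathcal F_t=\{0\}$ for $t\ge3$. These classes are Bellman complete in every environment.

With probability $1/C$, the behavior plays target and then quits. With probability $3/C$, it plays survey and go, and then collects at open states and quits at closed ones. Otherwise it quits at once. The occupancy ratio is at most $C$ at each step.

Give $G$ the uniform prior and let $m\to\infty$. With probability tending to one, the step-1 states in the data are distinct. By symmetry, their labels then carry no information. Apart from its label, a survey episode has the following law.

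- With probability $2/3$, it reaches an open state with uniform $x$ and observes the reward.
- With probability $1/3$, it reaches a closed state with density $1+6\varepsilon\theta\chi_u$.

Relative to the law with $\varepsilon=0$, one episode has likelihood ratio $1+\varphi_u$. Here $\varphi_u=2\varepsilon(2r-1)\chi_u(x)$ at open states, $\varphi_u=6\varepsilon\theta\chi_u(x)$ at closed states, and $\varphi_u=0$ in all other episodes. For fixed $\theta$, the functions $\varphi_u$ are centered and orthogonal, with $\mathbb E_0\varphi_u^2=44\varepsilon^2/C$.

The uniform mixture over $u$ therefore has $\chi^2$-divergence from the null law at most
$$\frac{(1+44\varepsilon^2/C)^n}{2^\ell-1}\le\frac{e^{\ell/9}}{2^\ell-1}.$$
For large $\ell$ and $m$, the mixtures for the two signs are within total variation $1/2$. Le Cam's bound gives error at least $\varepsilon/2$. ∎

### A.4 Proof of Thm. 5.1

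Use the subscript $j$ for the run on candidate $j$, and put $X_j=\lambda Z_j-\lambda^2Q_j^\star$. The increments of $\lambda Z_j$ are bounded by $2\lambda C\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ therefore gives $\mathbb Ee^{X_j}\le1$. This does not use coverage.

By Eq. (3) and the definition of $U_j$,
$$J^\star(\pi_j)\ge\widetilde J_j-\frac{U_j}n-\frac{X_j}{\lambda n}-\frac{\log(\widehat\Lambda/\Lambda^\star)}{\eta n}.$$
Since $|I|=k$, some $j\in I$ satisfies
$$X_j\le X:=\log\Big(1+\frac1k\sum_{j'=1}^Ne^{X_{j'}}\Big).$$
If $j_0\notin I$, the score of this $j$ is at least that of $j_0$. If $j_0\in I$, the positive part of the regret is zero. Since $U_{j_0}\ge0$, in both cases
$$\Big[J^\star(\pi_{j_0})-\max_{j\in I}J^\star(\pi_j)\Big]_+\le|J^\star(\pi_{j_0})-\widetilde J_{j_0}|+\frac{U_{j_0}}n+\frac X{\lambda n}+\frac{\log(\widehat\Lambda/\Lambda^\star)}{\eta n}.\tag{14}$$
Jensen's inequality gives $\mathbb EX\le\iota$ and $\mathbb E\log(\widehat\Lambda/\Lambda^\star)\le\log K$.

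It remains to bound $U_{j_0}$. Put $H^M=\sum_{i,t}h_t^M(z_{i,t})$. By Eq. (4) and $16\lambda\eta C^2\le1$,
$$\lambda Q^M_{j_0}\le2\lambda Q^\star_{j_0}+H^M/\eta.$$
Combining this with Eq. (10) and $\widehat\Lambda\ge\Lambda^\star$ gives
$$U_{j_0}\le\frac{\log W_{j_0}+d}{\eta}+2\lambda Q_{j_0}^\star+\frac1\eta\log\sum_M(\Lambda^M/\Lambda^\star)^{1/2}e^{H^M}.$$
Each summand has mean at most one, because $(1-h)e^h\le1$ makes it the final value of a supermartingale that starts at one.

Candidate $j_0$ is covered, so Eqs. (11)–(13) apply to it with $\mathcal V=C$. In particular, $\mathbb EU_{j_0}\lesssim d/\eta+n\lambda C$. Since $\iota\ge\log2$, the expectation of Eq. (14) is at most a constant times
$$\sqrt{\frac Cn}+\lambda C+\frac{\iota}{\lambda n}+\frac d{\eta n}.$$
Substituting $\lambda=\min\{\eta,\sqrt{\iota/(nC)}\}$ completes the proof. ∎
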